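\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\gn}[1]{\|#1\|_{*}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\dl}{\delta_{\mathrm{legal}}}
\newcommand{\ds}{\delta_{\mathrm{start}}}
\newcommand{\Hl}{H_{\mathrm{legal}}}
\newcommand{\Hs}{H_{\mathrm{start}}}
\newcommand{\Hv}{H_{\mathrm{site}}}
\newcommand{\Hp}{H_{\mathrm{pen}}}
\newcommand{\Ha}{H_{\mathrm{anc}}}
\newcommand{\He}{H_{\mathrm{err}}}
\newcommand{\Pl}{P_{\mathrm{legal}}}
\newcommand{\Pn}{P_{\mathrm{node}}}
\newcommand{\Pg}{P_{\mathrm{ring}}}
\newcommand{\Kr}{K_{\mathrm{ring}}}
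\newcommand{\Good}{\Pi_{\mathrm{good}}}

\title{\Large\textbf{Quadratic Speedups on a Coherent Ising Annealer\\
with Inverse-Polynomial Static Control Errors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a coherent transverse-field Ising annealer can keep a quadratic quantum speedup on an exponentially long computation without exponentially many qubits or exponentially precise controls. Let $Q$ be a \textsc{QUBO} instance, and suppose that $L\le 2^S$ repetitions of a quantum circuit of size $S$ find a minimizer of $Q$. We add $\poly(S)$ ancilla bits and quadratic penalty terms to $Q$, leaving its minimizers unchanged. A forward anneal of duration $L\cdot\poly(S)$, with a uniform transverse field and three pauses, then ends in a ground state with probability $1/\poly(S)$. This holds under arbitrary unknown 2-local control errors of norm $1/\poly(S)$, provided that they are constant during the longest pause. Consequently, the annealer is quadratically faster, up to polynomial factors, than restarting a given polynomial-time randomized heuristic. It also learns an optimal Bayesian network with $n$ variables and bounded parent sets in time $2^n n^{\cO(\log n)}$ on $\poly(n)$ qubits. The polynomials are large, the interaction graph is not a lattice, and thermal noise is not treated.
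\end{abstract}

\section{Introduction}

Learning the structure of a Bayesian network is \textsc{NP}-hard \cite{chickering}, and the standard exact methods take exponential time. O'Gorman et al.\ \cite{ogorman} mapped the problem to \textsc{Quadratic Unconstrained Binary Optimization} (\textsc{QUBO}) so that it could be given to a quantum annealer. Their hope was a polynomial speedup like that of Grover's algorithm. They also identified an obstacle: a device has a bounded energy scale and limited precision, so penalty weights cannot be raised freely.

The hope and the obstacle are in tension. An algorithm with a quadratic speedup on a hard problem still runs for an exponential time. Over such a time, even an inverse-polynomial error in the Hamiltonian can change the state completely. The standard example of a quadratic speedup by annealing, that of Roland and Cerf \cite{roland}, uses interactions among all qubits at once, and Slutskii et al.\ \cite{slutskii} found that its speedup disappears unless control errors are exponentially small. They call for methods that avoid this requirement; see also the survey \cite{crosson}.

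General simulation results do not remove the difficulty. The circuit model is polynomially equivalent to adiabatic computation \cite{aharonov} and to the Ising model with a time-dependent global transverse field \cite{werner}. Such an equivalence allows resources polynomial in the number of gates, which here is exponential, and a polynomial slowdown can erase the speedup. Hamiltonian computers with a cyclic clock can run long computations on few qubits \cite{feynman,janzing}, but their analysis assumes an exact Hamiltonian. Static errors can corrupt the gates and localize the clock \cite{lloyd}. Error suppression by energy penalties \cite{jfs,bookatz,marvian} handles coupling to an environment, which we do not, but its guarantees ask for penalties that grow with the running time.

In this paper we show that a quadratic speedup and inverse-polynomial precision are compatible in a closed-system Ising annealer with static errors. We map any quantum algorithm that uses polynomial space to a \textsc{QUBO} of polynomial size. The annealing time is \emph{linear} in the length of the algorithm, which may be exponential. The penalty weights and the tolerated error do not depend on that length except through its logarithm. To our knowledge, no such guarantee was previously known. As in \cite{ogorman}, the logical structure does not depend on the instance.

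The construction is a clock that travels many times around one ring of hardware. Each qubit of the algorithm is stored as the parity of many bits, and the transverse field keeps these bits in uniform superposition subject to their parity. Up to a high order of perturbation theory, no local error can detect the stored values. The errors therefore act only on the clock, and they act in the same way on every lap. The clock moves through a periodic medium and does so at a constant speed. One more ingredient is needed, because an inaccurate gate would spoil a long computation: we give a rotation whose angle is fixed by a symmetry rather than by the value of any coupling.

Several components are borrowed. The multiplication of shared bits follows private circuits \cite{isw} and round-robin gates \cite{ytc}. That a code suppresses static perturbations to an order proportional to its distance is the principle behind topological protection \cite{kitaev}. We obtain minus signs from an ancilla in the state $\ket-$ as in \cite{jgl}, and constrained hopping from a transverse field as in \cite{bravyi}. Ancillas that shift quantum but not classical energies appear in \cite{dickson}. We also use perfect state transfer \cite{christandl}.

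Section~\ref{sec:background} gives the model and the main theorem. Section~\ref{sec:mapping} constructs the Hamiltonian. Section~\ref{sec:weights} states the claims that make polynomial penalty weights sufficient, and applies the theorem. Section~\ref{sec:conclusion} discusses its limits. All proofs are in the Appendix.

\section{Background}
\label{sec:background}

\subsection{\textsc{Bayesian Network Structure Learning}}

An instance of \textsc{Bayesian Network Structure Learning} (\textsc{BNSL}) gives a local score for each of $n$ variables and each choice of at most $m$ parents for it. The task is to find a directed acyclic graph of least total score. We take $m$ to be fixed and the scores to be integers of $\poly(n)$ bits. The \textsc{QUBO} of \cite{ogorman} has arc bits, order bits, slack bits and, for $m>2$, product bits. With sufficient penalty weights its minimizers encode exactly the optimal networks, and a minimizer is easily computed from an optimal network.

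Up to polynomial factors, dynamic programming solves \textsc{BNSL} in time and space $2^n$, and divide and conquer solves it in time $4^n$ and polynomial space \cite{parviainen}. A quantum algorithm takes time $\cO(1.817^n)$ but needs an exponentially large quantum random access memory \cite{harviainen}.

\subsection{Quantum Annealing}

The annealer starts in $\ket{+\cdots+}$, evolves for $0\le t\le T$ under
\begin{equation}
H(t)=(1-B(t))H_0+B(t)H_1+\He(t),\qquad H_0=-\sum_i X_i,
\end{equation}
and is measured in the computational basis. Here $H_1$ is a quadratic pseudo-Boolean function, regarded as a diagonal operator. The schedule $B$ is continuous and nondecreasing, with $B(0)=0$ and $B(T)=1$. A \emph{pause} is an interval on which $B$ is constant. The evolution need not be adiabatic.

We call $\He$ \emph{$\eta$-admissible} if it is a piecewise continuous sum of Hermitian terms on at most two qubits each, has norm at most $\eta$ at all times, and is constant during the longest pause. It may otherwise be chosen by an adversary. This covers miscalibrated biases, couplers and transverse fields, stray couplings between any two qubits, and offsets in the schedule. It also covers the rounding of real parameters.

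\subsection{Algorithms and the Main Result}

An \emph{algorithm of size $S$ and length $L\le 2^S$} is a circuit $C$ on $S$ qubits with at most $S$ NOT, CNOT, Toffoli and Hadamard gates. On input $z\in\{0,1\}^S$ it prepares $C^L\ket z$ and measures some designated qubits, whose values form the output $\xi$.

Any circuit on polynomially many qubits, of at most exponential length, whose $i$-th gate is computable from $i$ in polynomial time can be put in this form. One approximates its gates by the ones above \cite{aharonov2}, and lets $C$ compute the $i$-th gate, apply it, uncompute it and increment $i$. The length grows by a factor polynomial in the number of qubits and the logarithm of the length.

\begin{theorem}
\label{thm:main}
Given an algorithm of size $S$ and length $L$, one can compute in time $\poly(S)$ a schedule of duration $T\le L\cdot\poly(S)$, numbers $\delta,\eta\ge1/\poly(S)$ and, for each input $z$, a quadratic function $\Ha(\xi,\mathbf a)$ of $\poly(S)$ bits with coefficients of magnitude at most $2$, such that the following hold.
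\begin{enumerate}
\item For every $\xi$, $\min_{\mathbf a}\Ha(\xi,\mathbf a)=0$.
\item Let $Q(\xi)$ be a quadratic function, scaled so that $|Q|\le1$, and suppose that the algorithm on input $z$ outputs a minimizer of $Q$ with probability at least $1/2$. Put $H_1=\delta Q+\Ha$. For every $\eta$-admissible error, the anneal returns a ground state of $H_1$ with probability at least $1/\poly(S)$.
\item The schedule has eight linear pieces, each of slope at most $1$. Neither the schedule nor the interaction graph of $\Ha$ depends on $z$.
\end{enumerate}
\end{theorem}

All the polynomials are universal. In particular, $\cO(\log S)$ bits of precision per coefficient suffice for a computation of length $2^S$.

\section{Mapping an Algorithm to QUBO}
\label{sec:mapping}

By padding, we assume that $S$ exceeds a large absolute constant. Set
\begin{equation}
\kappa=2S,\qquad \ell=2c_0\kappa+1,
\end{equation}
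where $c_0\ge1$ is the absolute integer constant of Claim~\ref{cl:excursion}. The parameters $\mu,\zeta,R,\dl,\ds$ that appear below are fixed in Section~\ref{sec:weights}.

\subsection{Encoding}
\label{sec:encoding}

Add a counter of $4S$ qubits. Let $U$ apply $C$ if the counter is less than $L$, and then increment the counter modulo $2^{4S}$. With scratch qubits, $U$ is an exact product of $\poly(S)$ gates NOT, CNOT, Toffoli and
\begin{equation}
\rho=\frac1{\sqrt2}\begin{pmatrix}1&-1\\1&1\end{pmatrix}=\frac{1+\rho^2}{\sqrt2}.
\end{equation}
Indeed, a Hadamard gate is $\rho$ followed by NOT, and it can be controlled by applying it to a spare qubit between two controlled swaps. Let $\psi_0$ be the basis state consisting of $z$ and zeros. For every integer $j$, the counter of $U^j\psi_0$ has the definite value $j\bmod 2^{4S}$. For $L\le j<2^{4S}$, the original qubits are in the state $C^L\ket z$.

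A \emph{data string} $x$ consists of $\ell\times\ell$ arrays of bits: one for each qubit of $U$, a \emph{sign} array $\mathsf s$ and a \emph{coin} array $\mathsf c$. The logical value of an array is its parity. We encode gates by reversible classical circuits, with addition modulo 2.
\begin{itemize}
\item NOT on $\mathsf d$: flip $\mathsf d_{11}$.
\item CNOT from $\mathsf a$ to $\mathsf d$: add $\mathsf a_{ij}$ to $\mathsf d_{ij}$, for all $i,j$.
\item Toffoli from $\mathsf a,\mathsf a'$ to $\mathsf d$: add $\mathsf a_{ik}\mathsf a'_{jl}$ to $\mathsf d_{ij}$, for all $i,j,k,l$.
\item $\rho$ on $\mathsf a$: the encoded Toffoli from $\mathsf a,\mathsf c$ to $\mathsf s$, then the encoded CNOT from $\mathsf c$ to $\mathsf a$.
\end{itemize}
The first three act on parities as their names indicate. When the logical sign is $\ket-$, the last applies $\rho^2$ to $\mathsf a$, controlled on the logical coin.

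A \emph{refresh} flips two entries of one array, or a single entry of the coin array. For a basis state $\omega$ of the qubits of $U$, let $\ket{\bar\omega}$ be the normalized sum of $(-1)^{\text{parity of }\mathsf s}\ket x$ over all $x$ whose qubit arrays have parities $\omega$. We extend the bar linearly. Every refresh fixes these encoded states.

Let $x_0$ have the bits of $\psi_0$ in the $(1,1)$ entries of the qubit arrays, and zeros elsewhere. The \emph{encoder} is the following circuit on individual entries. Flip all sign entries except $\mathsf s_{11}$. Apply $\rho$ to every coin entry, and to every entry other than $(1,1)$ in the other arrays. Finally, in each qubit array, add all other entries to the $(1,1)$ entry. Applied to $x_0$ with $\mathsf s_{11}$ replaced by $\ket-$, the encoder produces $\pm\bar\psi_0$.

\subsection{Control Hamiltonian}

We first describe the dynamics that the annealer is to imitate. The \emph{control graph} is a directed multigraph with loops. An edge $e$ carries a reversible classical circuit $g_e$ on data strings and an amplitude $t_e>0$. A node $u$ carries real numbers $\alpha_u$ and $\sigma_u$. Define
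\begin{equation}
K(\lambda)=\sum_u(\alpha_u+\lambda\sigma_u)\ket u\bra u-\sum_{e:u\to v}t_e\left(\ket v\bra u\otimes g_e+\ket u\bra v\otimes g_e^{-1}\right).
\end{equation}
The graph has three parts.

\emph{The ring.} Write $U=U_M\cdots U_1$ as a product of gates and identities. We arrange that $U_1=1$, that $M>4\kappa$ is a multiple of 4, and that any two gates are separated cyclically by at least $2\kappa$ identities. The nodes are $0,\dots,M-1$. The edge from $j-1$ to $j\bmod M$ carries the encoded $U_j$. Its amplitude is $\sqrt2\mu^3$ if $U_j$ is a gate $\rho$, and $\mu^3$ otherwise. Each ring node has a loop of amplitude $1/4$ for every refresh $g$. We set $\sigma_u=0$ and let $\alpha_u$ be half the number of refreshes, so that the block of $K$ at a ring node is $\sum_g(1-g)/2$.

\emph{The input lead.} This is a path from a node ``in'' to node $0$. It has one step for each gate of the encoder, followed by $2\kappa$ identity steps. Its new nodes have $\alpha_u=\sigma_u=1$.

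\emph{The output lead.} This is a path from node $1$ to a node ``out''. It has $2\kappa$ identity steps, followed by one step that adds all other entries of each output array to its $(1,1)$ entry. Its interior nodes have $(\alpha_u,\sigma_u)=(1,-1)$, and ``out'' has $(2,-2)$.

In a lead of $d$ steps, step $i$ has amplitude $\mu^2\sqrt{i(d+1-i)}$. A classical step is a single edge. A step that applies $\rho$ to an entry $a$ consists of two parallel edges, each with $1/\sqrt2$ times that amplitude. One carries the identity. The other adds $a$ to $\mathsf s_{11}$ and then flips $a$, which acts as $\rho^2$ when $\mathsf s_{11}$ is $\ket-$.

The input lead is resonant with the ring at $\lambda=-1$, and the output lead at $\lambda=1$. At $\lambda=0$ neither is. We write $\cC$ for the span of the states $\ket u\ket{\bar\omega}$ with $u$ on the ring, and $\Pi$ for its projector. The projector $\Good\le\Pi$ keeps those with $u=1$ whose output bits minimize $Q$.

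Finally, every node gets a \emph{tuning loop} that carries the identity. Its amplitude is chosen in Section~\ref{sec:site}. We add twice that amplitude to $\alpha_u$, so that $K(\lambda)$ is unchanged.

\subsection{Legality Hamiltonian}

Subdivide each edge into at least three \emph{links}, each carrying one NOT, CNOT or Toffoli gate on entries, or the identity. This gives a simple graph, whose vertices we call \emph{stations}.

For each nonempty set of at most three positions of the data string, every station has $\ell$ \emph{cells}. A cell $r$ has one bit for each assignment of values to its positions. Let $|r|$ be the number of its bits that are set. The cell is \emph{empty} if $|r|=0$ and \emph{full} if $|r|=1$. Two cell bits at equal or adjacent stations \emph{conflict} if no data string agrees with both. For this purpose, the strings at the two ends of a link are related by its gate.

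A link from $v$ to $v'$ is crossed by filling the cells of $v'$ one at a time, in a fixed order, and then emptying those of $v$. This defines a sequence of \emph{patterns} $o$ of full and empty cells. The pattern $o_v$ in which exactly the cells of $v$ are full is shared by all links at $v$. We introduce a \emph{clock bit} $p_o$ for each pattern and a clock bit $p_{oo'}$ for each two consecutive patterns. The bit $p_{oo'}$ is \emph{adjacent} to $p_o$ and $p_{o'}$, and there are no other adjacencies. The bit $p_o$ demands that each cell be full or empty as in $o$. The bit $p_{oo'}$ makes the same demands, except on the one cell where $o$ and $o'$ differ.

With $k$ the sum of all clock bits, define
\begin{align}
\Hl={}&\frac{(k-1)(k-2)}2+\sum_{\{p,p'\}\text{ nonadjacent}}pp'+\sum_{\{b,b'\}\text{ in conflict}}bb'\nonumber\\
&+\sum_{p\text{ demands }r\text{ empty}}p\,|r|+\sum_{p\text{ demands }r\text{ full}}\left[p\,(1-|r|)+\binom{|r|}2\right].
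\end{align}
This is quadratic, and each summand is a nonnegative integer. A configuration is \emph{legal} if $\Hl=0$. Its \emph{site} consists of its set of clock bits and its pattern. Two consecutive patterns give a path of sites
\begin{equation}
\label{eq:sites}
(p_o;o),\quad(p_o,p_{oo'};o),\quad(p_{oo'};o),\quad(p_{oo'};o'),\quad(p_{oo'},p_{o'};o'),\quad(p_{o'};o').
\end{equation}
We identify a station $v$ with the site $(p_{o_v};o_v)$. The sites then form a subdivision of the control graph, in which edge $e$ has some number $n_e\ge4$ of interior sites. The last step of a link carries its gate, and all other steps carry the identity.

\begin{claim}[Legal Configurations]
\label{cl:legal}
Legal configurations correspond bijectively to pairs $(q,x)$ of a site and a data string. Two of them differ in one bit exactly when their sites are neighbors and their strings are related by the gate on that step.
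\end{claim}

The bit $\xi_i$ of Theorem~\ref{thm:main} belongs to the first cell at ``out'' whose only position is the $(1,1)$ entry of the $i$-th output array. It is the bit of that cell that stands for the value 1. All other bits are ancillas.

\subsection{Site Hamiltonian}
\label{sec:site}

In the sums below, $e$ runs over the edges at $u$, with loops counted twice. Choose the tuning amplitudes so that
\begin{equation}
\label{eq:tuning}
\sum_e\sqrt{(n_e-1)t_e}=\beta+\sigma_u
\end{equation}
at every node. Here $\beta$ is 3 more than the largest value that the left side takes without tuning loops. Define
\begin{equation}
\label{eq:potentials}
V_e=\frac1{\zeta\sqrt{(n_e-1)t_e}},\qquad
V_u=\zeta(\beta+\sigma_u)+\zeta^2\Big(\alpha_u+\sum_e(n_e-2)t_e\Big).
\end{equation}
Let $\Hv$ be a quadratic function of the clock bits that equals $V_u$ at node $u$, $V_e$ at the first and last interior sites of $e$, and $2$ at every other site. Such a function exists because a quadratic polynomial can take arbitrary values on strings of weight one and two. Its coefficients are at most three times the largest of these values.

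For small $\zeta$, the unique lowest site is ``out'', since it has the smallest $\sigma_u$.

\subsection{Start Hamiltonian}

Let $b_1,\dots,b_N$ be all the clock and cell bits. Then $N=\poly(S)$, independently of the parameters still to be chosen. Let $\mathbf b^*$ be the legal configuration $(\mathrm{in},x_0)$. Introduce $NR$ further bits $y_{ik}$, and define
\begin{equation}
\Hs=\sum_{i=1}^N\big(1+(b_i\oplus b_i^*)\big)\sum_{k=1}^Ry_{ik}.
\end{equation}
This function is quadratic and vanishes whenever $\mathbf y=0$, so classically it has no preference about $\mathbf b$. In a transverse field, however, the bits $y_{ik}$ fluctuate more freely when $b_i=b_i^*$, and that lowers the energy. This is the only part of $\Ha$ that depends on $z$, and its interaction graph does not.

\subsection{Total Hamiltonian}

Define $H_1=\delta Q+\Ha$, where
\begin{equation}
\Ha=\Hs+\frac{\dl\Hl+\Hv-V_{\mathrm{out}}}{\ds},\qquad\delta=\frac1{\dl\ds}.
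\end{equation}
For $\lambda\in\{-1,0,1\}$, let
\begin{equation}
\gamma_\lambda=\sqrt{1-\lambda\zeta},\qquad B_\lambda=\frac{\ds}{\ds+\gamma_\lambda},
\end{equation}
so that $B_{-1}<B_0<B_1$. A pause at $B_\lambda$ has \emph{effective length} $t$ if its duration is $t\,\ds/(B_\lambda\zeta^2)$.

The schedule first rises linearly to $1/(1+R^{-3/4})$ in time $R^9$. It then visits $B_{-1}$, $B_0$, $B_1$ and $1$, with linear ramps of unit duration between them. It pauses at $B_{-1}$ and $B_1$ for effective length $t_0=\pi/(2\mu^2)$. It pauses at $B_0$ for effective length $\tau/\mu^3$, where $\tau$ may be any number in $[LM^c,2LM^c]$ and $c$ is the absolute constant of Claim~\ref{cl:transport}.

\section{Penalty Weights}
\label{sec:weights}

We choose the parameters, together with an error budget $\epsilon$, in the order
\begin{equation}
\label{eq:order}
S\ \ll\ \epsilon^{-1}\ \ll\ \mu^{-1}\ \ll\ \zeta^{-1}\ \ll\ R\ \ll\ \dl\ \ll\ \ds\ \ll\ \eta^{-1}.
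\end{equation}
Each entry is a sufficiently large fixed power of the one before, so all are polynomial in $S$. The notation $\cO^*$, applied to a power of one parameter, hides a factor polynomial in the entries that precede it. From now on, a legal configuration is also required to have $\mathbf y=0$. We write $\Pl$ for the projector on legal configurations, and $\Pn$ for the projector on those whose site is a node.

\subsection{Auxiliary Norm}

Perturbation theory will leave remainders of inverse-polynomial size. These cannot be neglected over an exponential time, so we need to record their form as well as their size. Let $\Hp=\ds\Hs+\dl\Hl$. A \emph{move} is an operator $\ket{q'}\bra q\otimes g$ on the legal subspace, where $g$ is the product of the gates met on a walk from $q$ to $q'$ within one edge of the control graph. It vanishes on illegal configurations. We distinguish two kinds of factor.
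\begin{itemize}
\item \emph{Free factors:} functions of $\Hp$, projectors on the legal configurations at one site, and moves within loops.
\item \emph{Counted factors:} operators on at most two qubits, and moves within edges that are not loops.
\end{itemize}
For $k<\kappa$, let $\cA_k$ be the span of all products with at most $k$ counted factors. Let $\cA_\kappa$ consist of all operators. Define
\begin{equation}
\gn O=\inf\Big\{\sum_{k=0}^\kappa2^k\|O_k\|\ :\ O=\sum_kO_k,\ O_k\in\cA_k\Big\}.
\end{equation}
Each $\cA_k$ is closed under adjoints, and $\cA_j\cA_k\subseteq\cA_{\min(j+k,\kappa)}$. Hence $\gn\cdot$ is a submultiplicative norm that is invariant under adjoints. It dominates the operator norm, and $\gn O\le2^k\|O\|$ for $O\in\cA_k$.

The next claim is the usual construction of an invariant subspace \cite{stewart}, carried out in this norm. Its error bound does not grow with time.

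\begin{claim}[Elimination]
\label{cl:elimination}
Let $P,\bar P\in\cA_0$ be mutually orthogonal projectors, and let $H$ be Hermitian on $\ran(P+\bar P)$. Suppose that $D=\bar PH\bar P$ is invertible on $\ran\bar P$, and put $Y=D^{-1}\bar PHP$ and $F=PHP-PHY$. If $\gn Y\le\nu$ and $\gn F\gn{D^{-1}}\le\nu$ for some $\nu\le1/10$, then there is a Hermitian $H'$ on $\ran P$ such that
\begin{equation}
\gn{H'-F}=\cO(\nu\gn F),\qquad\sup_{t\in\mathbb R}\big\|e^{-itH}P-e^{-itH'}P\big\|=\cO(\nu).
\end{equation}
\end{claim}

\subsection{``Start'' Penalty Weight}

When $\ds$ is large, only $\Hs$ and the transverse field matter during the ramps. The system then consists of $N$ independent stars, each with an inverse-polynomial gap during the first ramp.

\begin{claim}[Sufficiency of the ``Start'' Penalty Weight]
\label{cl:start}
Suppose that $\He=0$ during the ramps. When the first pause begins, the state is within $\epsilon$ of $\ket{\mathrm{in},x_0}$, up to a phase. Each later ramp changes a unit vector with $\mathbf y=0$ by at most $\epsilon$.
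\end{claim}

\subsection{``Legality'' and ``Site'' Penalty Weights}

During a pause, eliminating the illegal configurations and then the interior sites leaves the control Hamiltonian.

\begin{claim}[Sufficiency of the ``Legality'' and ``Site'' Penalty Weights]
\label{cl:pause}
Let $\lambda\in\{-1,0,1\}$, and let $\He$ be constant and $\eta$-admissible. There is a Hermitian $\tilde K$ on $\ran\Pn$ with $\gn{\tilde K-K(\lambda)}\le\mu^4$ and the following property. For every $t$, a pause at $B_\lambda$ of effective length $t$ acts on $\ran\Pn$ as $e^{-it\tilde K}$, up to a phase and an error of norm at most $\epsilon$.
\end{claim}

The two short pauses move the data onto the ring and off it.

\begin{claim}[Loading and Reading]
\label{cl:leads}
There are unitaries $G_\pm$ within $\cO(\mu)$ of $e^{-it_0K(\pm1)}$ with the following properties. Up to a phase, $\Pi G_-\ket{\mathrm{in},x_0}=2^{-1/2}\ket0\ket{\bar\psi_0}$. Moreover, $G_+$ maps $\ran\Good$ into the span of the configurations at ``out'' whose bits $\xi$ minimize $Q$.
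\end{claim}

\subsection{``Ring'' Weights}

First, we show that a short excursion from the legal subspace can inspect only a few data bits and cannot corrupt any.

\begin{claim}[Excursions]
\label{cl:excursion}
There is an absolute constant $c_0$ with the following property. Let $O$ be a product of functions of $\Hp$ and $k$ operators on at most two qubits each, where $1\le k<\ell/2$. Then $\Pl O\Pl$ is a linear combination of operators that multiply by a function of at most $c_0k$ bits of $x$ and then make at most two moves.
\end{claim}

Second, we show that these inspections reveal nothing about the logical state. Let $\Pg$ project on the states at ring nodes that are fixed by every refresh. Then $\cC$ is the part of $\ran\Pg$ with logical sign $\ket-$. Let $\cT_{u,j}$ be the operator on $\cC$ that takes node $u$ to node $u+j\bmod M$ and applies the intervening gates $U_i$ to the logical state. For $j<0$ it applies their inverses.

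\begin{claim}[Errors Act Only on the Clock]
\label{cl:blind}
If $O\in\cA_{\kappa-1}$, then $\Pg O\Pg$ preserves $\cC$ and acts there as a linear combination of the $\cT_{u,j}$ with $|j|<2\kappa$.
\end{claim}

Third, we deduce that the long pause applies the gates with exponentially small error.

\begin{claim}[The Long Pause]
\label{cl:long}
Let $\tilde K$ be as in Claim~\ref{cl:pause} with $\lambda=0$. There is a Hermitian operator on $\cC$ of the form
\begin{equation}
\label{eq:h}
h=-\sum_u\big(\cT_{u,1}+\cT_{u,1}^\dagger\big)+\sum_u\sum_{|j|<2\kappa}w(u,j)\,\cT_{u,j},\qquad|w(u,j)|\le\epsilon,
\end{equation}
such that $\|\Pi e^{-i\tau\tilde K/\mu^3}-e^{-i\tau h}\Pi\|\le\epsilon+\tau2^{-\kappa}$ for all $\tau\ge0$.
\end{claim}

Lastly, we show that the unknown coefficients $w(u,j)$ cannot stop the clock.

\begin{claim}[Transport]
\label{cl:transport}
There is an absolute constant $c$ with the following property. If $\epsilon\le M^{-c}$ and $LM^c\le\tau\le2LM^c$, then every Hermitian $h$ of the form \eqref{eq:h} satisfies $\|\Good\,e^{-i\tau h}\ket0\ket{\bar\psi_0}\|=\Omega(M^{-2})$.
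\end{claim}

\subsection{Overall Sufficiency}

\begin{claim}[Overall Sufficiency]
\label{cl:overall}
With the parameters chosen as in \eqref{eq:order}, the Hamiltonian and schedule of Section~\ref{sec:mapping} have all the properties in Theorem~\ref{thm:main}.
\end{claim}

In the two corollaries, the anneal is repeated polynomially often and the best outcome is kept. The error may differ from run to run.

\begin{corollary}[Quadratic Speedup]
\label{cor:grover}
Suppose that a classical randomized algorithm runs in time $\poly(n)$ and outputs a minimizer of a \textsc{QUBO} on $\poly(n)$ bits with probability at least a known $p\ge2^{-\poly(n)}$. Then an annealer with $\poly(n)$ qubits and $1/\poly(n)$-admissible errors finds a minimizer with probability at least $2/3$ in total time $p^{-1/2}\poly(n)$.
\end{corollary}

This includes exhaustive search. It also includes restarts of polynomial-length simulated annealing on the \textsc{QUBO} of \cite{ogorman}.

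\begin{corollary}[\textsc{BNSL}]
\label{cor:bnsl}
For fixed $m$ and scores of $\poly(n)$ bits, the \textsc{QUBO} of \cite{ogorman} can be rescaled and extended by $\poly(n)$ ancilla bits, without changing its minimizers, so that the following holds. An annealer with $1/\poly(n)$-admissible errors finds an optimal network with probability at least $2/3$ in total time $2^nn^{\cO(\log n)}$. The schedule and the added interaction graph depend only on $n$, $m$ and the bit length of the scores.
\end{corollary}

Up to lower-order factors, this is the square root of the time of polynomial-space divide and conquer \cite{parviainen}. It is not faster than dynamic programming with exponential memory. Any faster quantum algorithm of the form in Section~\ref{sec:background}, with polynomial size, would carry over to the annealer with the same exponent.

\section{Conclusion}
\label{sec:conclusion}

Two-body diagonal couplings, a uniform transverse field, a monotone schedule and inverse-polynomial static precision together suffice for a quadratic speedup on an exponentially long computation. The exponential precision needed by adiabatic unstructured search is therefore a property of that particular Hamiltonian. It can be avoided whenever the search predicate is given as a circuit.

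The result concerns what the model permits, and it is not a practical design. We have not tried to reduce the degrees of the polynomials. The instance enters the dynamics through $\Hs$; the term $\delta Q$ selects the ground states of the intended $H_1$ but does not steer the anneal. Nothing is claimed about annealing the original Hamiltonian of \cite{ogorman}. The speedups are relative to the classical algorithms named above, and no classical lower bound is proved.

It remains open whether the same guarantee holds on a lattice, where minor embedding would alter the dynamics on which the proof relies. It is also open whether drift during the long pause, or a nonzero temperature, can be tolerated.

\appendix
\section*{Appendix}

\section{Calculation of the Effective Hamiltonians}

\begin{proof}[Proof of Claim~\ref{cl:legal}]
The clock terms of $\Hl$ vanish exactly when one clock bit or two adjacent clock bits are set. Distinct bits of one cell conflict, so every cell is empty or full. The demands then force one of the sites in \eqref{eq:sites}.

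At each site, some station $v$ has all its cells full, and at most one other station $v'$, adjacent to $v$, has any full cell. The one-position cells at $v$ define a string, and all other cells at $v$ must agree with it. Each position of the corresponding string at $v'$ is a function of at most three positions at $v$, and these lie in a single cell. Hence the full cells at $v'$ must agree with that string too. Conversely, cells that agree with these strings do not conflict.

At the site of a station, let $x$ be the string at that station. At an interior site of a link, let it be the string at the tail of the link. This gives the bijection. A single flip between legal configurations either changes a clock bit and keeps the pattern, or fills or empties the one cell on which no demand is made. These are exactly the steps in \eqref{eq:sites}. Each of them leaves a full station untouched, which determines the new string as stated.
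\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:elimination}]
Consider the map $Z\mapsto(D^{-1}Z-Y)(F+Y^\dagger Z)$ on operators $Z=\bar PZP$ with $\gn Z\le\gn F$. Its values have norm at most $2\nu(1+\nu)\gn F$, and its Lipschitz constant is at most $\nu(1+\nu)+2\nu^2<1$. It therefore has a fixed point $Z$. Put $X=D^{-1}Z-Y$ and $F'=F+Y^\dagger Z$. Then $\gn X\le2\nu$, and
\begin{equation}
PH(P+X)=F',\qquad\bar PH(P+X)=Z=XF'.
\end{equation}
Thus $H(P+X)=(P+X)F'$. Let $\Gamma=P+X^\dagger X$, $J=(P+X)\Gamma^{-1/2}$ and $H'=\Gamma^{1/2}F'\Gamma^{-1/2}$. The map $J$ is an isometry on $\ran P$ and $HJ=JH'$, so $H'=J^\dagger HJ$ is Hermitian.

The binomial series gives $\gn{\Gamma^{\pm1/2}-P}=\cO(\nu^2)$. This proves the first estimate and shows that $\|J-P\|=\cO(\nu)$. The second estimate follows from the exact identity $e^{-itH}J=Je^{-itH'}$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:pause}]
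Write $\gamma=\gamma_\lambda$. Up to an additive constant, the Hamiltonian during the pause is $(B_\lambda/\ds)(\Hp+W)$, where
\begin{equation}
W=\gamma H_0+\Hv+Q/\dl+(\ds/B_\lambda)\He\ \in\ \cA_1.
\end{equation}
The last two terms have norm $\cO(1/\dl)$, and $\|W\|$ is polynomial in the parameters that precede $\dl$.

\emph{Illegal configurations.} The kernel of $\Hp$ is $\ran\Pl$, and its other eigenvalues are at least $\dl$. Its inverse on the complement of the kernel is a free factor. Apply Claim~\ref{cl:elimination} with $P=\Pl$ and $\bar P=1-\Pl$. A Neumann series gives $\gn{D^{-1}}\le2/\dl$, so we may take $\nu=\cO^*(1/\dl)$. The resulting Hamiltonian is
\begin{equation}
H^{(1)}=\Pl(\gamma H_0+\Hv)\Pl+W_1,\qquad\gn{W_1}=\cO^*(1/\dl)\le\zeta^3.
\end{equation}

\emph{Interior sites.} Apply Claim~\ref{cl:elimination} to $H^{(1)}$ with $P=\Pn$ and $\bar P=\Pl-\Pn$. We first compute without $W_1$. By Claim~\ref{cl:legal}, $D$ is a direct sum over edges. After the data are transported along $e$, its block becomes the $n_e\times n_e$ tridiagonal matrix $D_e$ with diagonal $(V_e,2,\dots,2,V_e)$ and off-diagonal entries $-\gamma$. Since $V_e\ge2$ and $|\gamma-1|\le\zeta$, comparison with the Dirichlet Laplacian gives $D_e\ge n_e^{-2}$. The operators $D^{-1}$, $Y$ and $F$ are linear combinations of moves. They lie in $\cA_1$, so ordinary norm estimates suffice for them.

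The Schur complement of $D_e$ on its two end sites is $V_e-\gamma^2\Xi$, where $\Xi$ consists of the four corner entries of the inverse of the middle block. At $\gamma=1$ the middle block is the Dirichlet Laplacian of order $n_e-2$, so
\begin{equation}
\Xi=\frac1{n_e-1}\begin{pmatrix}n_e-2&1\\1&n_e-2\end{pmatrix}+\cO^*(\zeta).
\end{equation}
Expanding $(V_e-\gamma^2\Xi)^{-1}$ and using \eqref{eq:potentials},
\begin{align}
(D_e^{-1})_{1,1}=(D_e^{-1})_{n_e,n_e}&=\zeta\sqrt{(n_e-1)t_e}+\zeta^2(n_e-2)t_e+\cO^*(\zeta^3),\\
(D_e^{-1})_{1,n_e}&=\zeta^2t_e+\cO^*(\zeta^3).
\end{align}
The other entries of the first and last columns are obtained from these by applying the inverse of the middle block. Hence $\gn Y=\cO^*(\zeta)$.

The operator $F$ consists of the potentials $V_u$, minus $\gamma^2=1-\lambda\zeta$ times these corner entries with the corresponding gates. By \eqref{eq:tuning} and \eqref{eq:potentials}, the terms of order $\zeta$ cancel, and
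\begin{equation}
F=\zeta^2\big(K(\lambda)+\lambda\beta\big)+\cO^*(\zeta^3).
\end{equation}
By another Neumann series, restoring $W_1$ changes $D^{-1}$, $Y$ and $F$ by $\cO^*(\zeta^3)$ in $\gn\cdot$. So Claim~\ref{cl:elimination} applies with $\nu=\cO^*(\zeta)$. It gives the Hamiltonian $\zeta^2(\tilde K+\lambda\beta)$, with $\gn{\tilde K-K(\lambda)}=\cO^*(\zeta)\le\mu^4$. The two eliminations together change the evolution by $\cO^*(1/\dl)+\cO^*(\zeta)\le\epsilon$, uniformly in time.
\end{proof}

\section{Proofs of Sufficiency}

\begin{proof}[Proof of Claim~\ref{cl:start}]
We have $\|H_1-\Hs\|=\cO^*(1/\ds)$, and the ramps last $R^9+4$ in total. We may therefore replace $H_1$ by $\Hs$. After the first pause $1-B=\cO(1/\ds)$, and $\Hs$ annihilates states with $\mathbf y=0$. This proves the second assertion.

For the first, put $\gamma=(1-B)/B$ and $b=b_i\oplus b_i^*$. Each star evolves under $B$ times
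\begin{equation}
H_\gamma=-\gamma X_b+\sum_{k=1}^R\big((1+b)y_k-\gamma X_k\big).
\end{equation}
A single term $ay-\gamma X$ has gap $\sqrt{a^2+4\gamma^2}$. Its ground state is $\cos\vartheta_a\ket0+\sin\vartheta_a\ket1$, where $\tan2\vartheta_a=2\gamma/a$. The derivative of its ground energy with respect to $a$ is $\sin^2\vartheta_a$, which is at least $\min(\gamma^2,1)/8$ for $1\le a\le2$. Let $E$ and $E+\Delta$ be the ground energies of the sum over $k$ for $b=0$ and $b=1$, and let $\phi_0$ and $\phi_1$ be the ground states. Then $\Delta\ge R\min(\gamma^2,1)/8$.

The lowest eigenvalue of $H_\gamma$ is at most $E$, and the second is at least $E+\min(\Delta,2\gamma)-\gamma$. We bound the gap for $\gamma\ge R^{-3/4}$ in three cases.
\begin{itemize}
\item If $\Delta\ge2\gamma$, the gap is at least $\gamma$. This covers $\gamma\le R/16$.
\item If $\gamma\ge4R$, the gap is at least $2\gamma-2R\ge\gamma$, because the diagonal part lies in $[0,2R]$.
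\item Otherwise $R/16<\gamma<4R$ and $R/8\le\Delta<2\gamma$. Since $|\vartheta_1-\vartheta_2|\le1/(4\gamma)$, we have $\gamma(1-\langle\phi_0|\phi_1\rangle)\le R/(32\gamma)\le1/2$. The trial state $(\ket0\phi_0+\ket1\phi_1)/\sqrt2$ has energy at most $E+\Delta/2-\gamma+1/2$. The gap is therefore at least $(\Delta-1)/2\ge1$.
\end{itemize}
In every case the gap of $BH_\gamma$ is at least $(1-B)/(4R)=\Omega(R^{-2})$.

For a linear path with derivative of norm at most $a$ and a nondegenerate ground state with gap at least $g$, the adiabatic error after time $T'$ is $\cO((a/g^2+a^2/g^3)/T')$ \cite[Theorem 3]{jrs}. Here $a=\cO(R)$ and $T'=R^9$, so the error is $\cO(1/R)$ per star.

At $\gamma=R^{-3/4}$, the eigenvalue equation bounds the $b=1$ component of the ground state by $\gamma/\Delta\le8R^{-1/4}$. It bounds the part of the $b=0$ component orthogonal to $\phi_0$ by $\gamma$. Also, $\phi_0$ is within $\cO(\gamma\sqrt R)$ of $\ket{0\cdots0}$. After the first ramp, the whole state is thus within $\cO(NR^{-1/4})$ of $\ket{\mathbf b^*,0}$, up to a phase. During the second ramp, the Hamiltonian applied to this basis state has norm at most $R^{-3/4}\sqrt{N(R+1)}$. The total error is $\cO^*(R^{-1/4})$, which is below $\epsilon$.
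\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:leads}]
Let $\Kr$ be the contribution to $K$ of the $M$ edges between ring nodes, and put $G_\pm=e^{-it_0(K(\pm1)-\Kr)}$. Since $\|\Kr\|=\cO(\mu^3)$, this changes the evolution by $\cO(\mu)$.

Every edge uses $\mathsf s_{11}$ only as a target, so the flip of $\mathsf s_{11}$ commutes with $G_\pm$. The component of $\ket{\mathrm{in},x_0}$ with $\mathsf s_{11}$ in $\ket+$ therefore stays orthogonal to $\cC$. On the component with $\mathsf s_{11}$ in $\ket-$, which has norm $2^{-1/2}$, each step of the input lead applies its gate of the encoder.

Consider the $d+1$ successive states of the encoder, placed at successive nodes. At $\lambda=-1$ the lead nodes have energy zero, and the refresh terms at node $0$ annihilate $\bar\psi_0$. These states thus span an invariant subspace. On it, the Hamiltonian is $-2\mu^2$ times the $x$-component of a spin $d/2$. In time $t_0$ the spin turns through $\pi$, which carries the first state to the last \cite{christandl}.

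At $\lambda=1$, the same argument applies to the output lead with any encoded state at node $1$. Its last step writes the logical output values into the entries displayed by $\xi$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:excursion}]
Write each local factor as a sum of terms that multiply by a function of its bits and then flip a fixed subset of them. Fix one term from each factor, and fix the initial site $q$. Let $\Phi$ consist of the bits on which the factors act, together with $b_i$ for each $y_{ik}$ among them. We show that $\cO(k)$ bits of $x$ determine both the values of the bits of $\Phi$ in $(q,x)$, and the value of $\Hp$ after any given flips within $\Phi$.

A cell refers to at most three positions, and across a link each position depends on at most three. This gives the first assertion. For the second, $\Hs$ and the clock and demand terms of $\Hl$ are determined by $q$ and by the old and new values on $\Phi$. So are the conflicts within $\Phi$. There are no conflicts outside $\Phi$, since $(q,x)$ is legal.

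It remains to count the conflicts of a cell bit $b\in\Phi$ with bits outside $\Phi$. At most two stations have full cells. Let $v$ be one of them, equal or adjacent to the station of $b$. Whether $b$ agrees with a string at $v$ depends on at most nine positions of that string. Whether $b$ conflicts with the set bit of any given cell at $v$ therefore depends only on these nine positions, and so on at most 27 bits of $x$.

Now fix the values of these $\cO(k)$ bits of $x$. The chosen term multiplies by a constant and flips a fixed set of at most $2k<\ell$ bits. The result is either always illegal, or always legal at a fixed site $q'$. In the second case, let $v$ be a station that is full at $q$. For each position, at least one of its $\ell$ one-position cells at $v$ is untouched. Hence $q'$ lies on a link at $v$, and the string at $v$ is unchanged. The term thus acts as a move from $q$ to $v$ followed by a move from $v$ to $q'$.
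\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:blind}]
We may assume that $O$ is a single product. Moves, site projectors and $\Pg$ are supported on the legal subspace. Each maximal run of other factors can therefore be enclosed between two copies of $\Pl$. A run with no local factor is a scalar, and Claim~\ref{cl:excursion} applies to the others.

It follows that $\Pg O\Pg$ is a linear combination of compressions of \emph{probed walks}. Such an operator follows a fixed walk of sites from a ring node to a ring node, and applies the gates that it meets. It also multiplies by a function $f$ of at most $c_0\kappa$ entries, read at fixed moments of the walk. The walk enters fewer than $2\kappa$ edges other than loops. By the spacing of the gates, it meets no gate on a lead, meets at most one encoded gate on the ring, and does not go around the ring.

\emph{The probes.} Let $I$ be the set of all row and column indices of the entries read. Then $|I|<\ell$. Call an entry $(i,j)$ \emph{visible} if $i\in I$. If the encoded gate contains an encoded Toffoli, then in its target array we also require $j\in I$. Every entry that is read is visible. By inspection of Section~\ref{sec:encoding}, each elementary gate on the walk computes the new values of visible entries from visible entries alone. So $f$ is a function of the visible entries of the initial string.

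A \emph{fiber} is the set of strings with given parities in all arrays, including the sign and the coin. Every array has an invisible entry. The visible entries are therefore uniformly distributed on each fiber, and $f$ has the same mean $\bar f$ on all fibers.

Incomplete traversals of an edge cancel, so the permutation applied by the walk is a product of complete edge circuits and their inverses. It maps fibers bijectively to fibers, by some logical permutation $\hat g$. Between uniform superpositions over fibers, the probed walk thus has the matrix $\bar f\hat g$. In $\ran\Pg$ the logical coin is $\ket+$, so the compression is $\bar f\,\bra+\hat g\ket+$.

\emph{The logical action.} Each loop acts logically as the identity or as the coin flip $X_{\mathsf c}$. Traversals of the edge with the encoded gate alternate in direction, so their net number $d$ is $-1$, $0$ or $1$. All these operations commute with the logical sign flip, and so $\cC$ is preserved. If there is no gate, or if the gate $U_i$ is not $\rho$, then the coin plays no part in it, and $\bra+\hat g\ket+$ is $1$ or $U_i^d$.

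If the gate is $\rho$, then with logical sign $\ket-$ its edge acts as
\begin{equation}
\ket0\bra0_{\mathsf c}\otimes1+\ket1\bra1_{\mathsf c}\otimes\rho^2=\rho\,\Theta,\qquad
\Theta=\ket0\bra0_{\mathsf c}\otimes\rho^{-1}+\ket1\bra1_{\mathsf c}\otimes\rho.
\end{equation}
Here $\rho$ commutes with $\Theta$ and $X_{\mathsf c}$, and $X_{\mathsf c}\Theta X_{\mathsf c}=\Theta^{-1}$. Hence $\hat g=\rho^d\Theta^kX_{\mathsf c}^l$ for some integers $k$ and $l$, and
\begin{equation}
\label{eq:rotation}
\bra+\hat g\ket+=\rho^d\,\frac{\rho^k+\rho^{-k}}2=\cos(k\pi/4)\,\rho^d.
\end{equation}
In every case, the probed walk acts on $\cC$ as a multiple of the appropriate $\cT_{u,j}$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:long}]
Write $K(0)=K_0+K_{\mathrm{lead}}+\Kr$, where $K_0$ contains the node energies and the loops. At a ring node, $K_0$ is a sum of commuting projectors, and at a lead node it is $1$ or $2$. So $K_0\in\cA_0$ has kernel $\ran\Pg$, and its other eigenvalues are at least 1. Both $\Pg$ and the inverse of $K_0$ off its kernel are polynomials in $K_0$ on $\ran\Pn$, and so they lie in $\cA_0$.

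We have $\gn{\tilde K-K_0}=\cO^*(\mu^2)$ and $\Pg K_{\mathrm{lead}}\Pg=0$. Claim~\ref{cl:elimination} therefore applies to $\tilde K$ with $P=\Pg$, $\bar P=\Pn-\Pg$ and $\nu=\cO^*(\mu^2)$. It gives
\begin{equation}
H'=\Pg\Kr\Pg+\mu^3W_2,\qquad\gn{W_2}=\cO^*(\mu)<\epsilon.
\end{equation}
By the definition of $\gn\cdot$, we can write $W_2=W_3+W_4$ with $W_3\in\cA_{\kappa-1}$, $\|W_3\|\le\epsilon$ and $\|W_4\|\le2^{-\kappa}$. Compressing by $\Pg$ and taking Hermitian parts preserves these properties.

By Claim~\ref{cl:blind}, the Hermitian operator $\mu^{-3}\Pg\Kr\Pg+W_3$ preserves $\cC$, so it commutes with $\Pi$. Let $h$ be its restriction to $\cC$. The first term gives the first sum in \eqref{eq:h}, because the factor $\sqrt2$ on an edge for $\rho$ cancels the factor $\cos(\pi/4)$ in \eqref{eq:rotation}. The second term gives the second sum. As $M>4\kappa$, different pairs $(u,j)$ occupy different blocks, and so $|w(u,j)|\le\|W_3\|$.

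Finally, take the adjoint of the dynamical estimate in Claim~\ref{cl:elimination} and multiply it on the left by $\Pi$. Dropping $W_4$ adds an error of at most $\tau2^{-\kappa}$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:transport}]
Change basis at node $u$ by $U_u\cdots U_1$, for $0\le u<M$. This does nothing at nodes $0$ and $1$, and it turns $\cT_{u,j}$ into $\ket{u+j\bmod M}\bra u\otimes U^{\lfloor(u+j)/M\rfloor}$. Replacing $U$ by $e^{i\theta}$ gives a Hermitian $M\times M$ matrix $h(\theta)$. Put
\begin{equation}
a(\theta)=\bra1e^{-i\tau h(\theta)}\ket0=\sum_ja_je^{ij\theta}.
\end{equation}
By the spectral theorem for $U$, the logical state at node $1$ after time $\tau$ is $\sum_ja_jU^j\psi_0$.

\emph{The bands.} When $w=0$, the eigenvalues of $h(\theta)$ are $E_r=-2\cos((\theta+2\pi r)/M)$, and all entries of the eigenvectors have modulus $M^{-1/2}$. Restrict $\theta$ to $[\pi/3,2\pi/3]$. The eigenvalues are then separated by $\Omega(M^{-2})$. For $r_*=3M/4$ we have $E_{r_*}'=-(2/M)\cos(\theta/M)$, and every other $E_r'$ exceeds this by $\Omega(M^{-3})$.

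The terms with $w$, and their first two derivatives in $\theta$, have norm at most $M^{1-c}$. The eigenvalues therefore stay simple, and the spectral projectors $P_r$ and the derivatives $E_r'=\operatorname{tr}(P_rh')$ change by $\cO(M^{3-c})$. The formulas for the derivatives of a simple eigenvalue and its projector give $\|P_r'\|,|E_r''|=\cO(M^2)$. With $A_r=\bra1P_r\ket0$ and $c$ large, we have on this interval
\begin{equation}
a=\sum_rA_re^{-i\tau E_r},\qquad|A_{r_*}|\ge\frac1{2M},\qquad E_{r_*}'\le-\frac1M,\qquad E_r'-E_{r_*}'=\Omega(M^{-3})\quad(r\ne r_*).
\end{equation}

\emph{The number of laps.} Fix a nonzero smooth function $\chi$ supported in the interval, with $0\le\chi\le1$. Put $\phi=\chi A_{r_*}e^{-i\tau E_{r_*}}$. In the inner product $\langle\phi,a\rangle$ on the circle, the term $r_*$ contributes $\Omega(M^{-2})$. One integration by parts bounds all the other terms by $\poly(M)/\tau$. Here and below, the polynomial does not depend on $c$.

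For $j<L$, the phase $\tau E_{r_*}+j\theta$ has derivative of magnitude at least $\tau/(2M)+L-j$, because $\tau\ge2ML$. Its second derivative is $\cO(\tau M^2)$. Integration by parts bounds the Fourier coefficients of $\phi$ by
\begin{equation}
|\phi_j|\le\frac{\poly(M)}{\tau/(2M)+L-j},\qquad\text{so that}\qquad\sum_{j<L}|\phi_j|^2\le\frac{\poly(M)}\tau.
\end{equation}
Since $|a|,|\phi|\le1$, Parseval's identity gives, for $c$ large,
\begin{equation}
\label{eq:laps}
\Big(\sum_{j\ge L}|a_j|^2\Big)^{1/2}\ge|\langle\phi,a\rangle|-\frac{\poly(M)}{\sqrt\tau}=\Omega(M^{-2}).
\end{equation}

\emph{The counter.} Let $j_0=2^{4S-1}$. As $|a'|=\cO(\tau)$, we have $\sum_jj^2|a_j|^2=\cO(\tau^2)$. By the Cauchy--Schwarz inequality, $\sum_{|j|\ge j_0}|a_j|=\cO(\tau/\sqrt{j_0})=2^{-\Omega(S)}$, so these terms can be dropped. For $|j|<j_0$ the states $U^j\psi_0$ have different counter values. They stay orthogonal after projection on the minimizing outputs, and for $j\ge L$ that projection has squared norm at least $1/2$. The claim now follows from \eqref{eq:laps}.
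\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:overall} and Theorem~\ref{thm:main}]
The site ``out'' is the unique lowest one, and $\dl>\|\Hv-V_{\mathrm{out}}\|$. Hence $\Ha\ge0$, with equality exactly on the legal configurations at ``out''. Every $\xi$ occurs in one of these, which proves the first property. The third property and the bounds on size and coefficients hold by construction. The long pause lasts $\tau\ds/(B_0\zeta^2\mu^3)=L\cdot\poly(S)$.

The other seven pieces last for a time polynomial in $\ds$. Removing $\He$ from them changes the final state by $\cO^*(\eta)\le\epsilon$. We now follow the state, ignoring phases.

By Claims~\ref{cl:start}, \ref{cl:pause} and~\ref{cl:leads}, the long pause begins within $\cO(\epsilon)$ of $\varphi=G_-\ket{\mathrm{in},x_0}$, and $\Pi\varphi=2^{-1/2}\ket0\ket{\bar\psi_0}$. Here replacing $\tilde K$ by $K(-1)$ costs only $t_0\mu^4$. By Claim~\ref{cl:pause}, the long pause ends within $\cO(\epsilon)$ of $\varphi'=e^{-i\tau\tilde K/\mu^3}\varphi$. Since $\tau2^{-\kappa}=2^{-\Omega(S)}$ and $\epsilon\le M^{-c}$, Claims~\ref{cl:long} and~\ref{cl:transport} give $\|\Good\varphi'\|=\Omega(M^{-2})$.

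In the same way, the final state is within $\cO(\epsilon)$ of $G_+\varphi'$. The unitary $G_+$ maps $\ran\Good$ into the ground space of $H_1$. So the projection of $G_+\varphi'$ on that space has norm at least $\|\Good\varphi'\|$. The probability of success is $\Omega(M^{-4})$, and $M=\poly(S)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:grover}]
Run the classical algorithm reversibly, with Hadamard gates supplying its random bits. Repeat it in the coherent minimum-finding procedure that performs a binary search on the value of $Q$. Each of its polynomially many comparisons asks whether some output has value below a threshold. If one does, then such outputs have probability at least $p$, since they include the minimizers. Fixed-point amplitude amplification \cite{ylc} then finds one, with error $2^{-n}$, in $\cO(np^{-1/2})$ iterations. The outcomes are kept in separate registers, so no intermediate measurement is needed. This is an algorithm of size $\poly(n)$ and length $p^{-1/2}\poly(n)$, and Theorem~\ref{thm:main} applies.
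\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bnsl}]
We use the known quantum version of divide and conquer \cite{caroppo}. For disjoint sets of variables $A$ and $Z$, let $f(A,Z)$ be the least total score of the variables in $Z$ when they are placed, in the best order, directly after $A$. For $|Z|=1$ it is computed by scanning parent sets. Otherwise
\begin{equation}
f(A,Z)=\min_{Z'\subset Z,\ |Z'|=\lfloor|Z|/2\rfloor}\big(f(A,Z')+f(A\cup Z',Z\setminus Z')\big).
\end{equation}
Compute the minimum and its first minimizer by binary search and amplitude amplification, with error $2^{-n^2}$, and uncompute the workspace after each call. The cost for $|Z|=k$ is at most $2^{k/2}\poly(n)$ times the cost for $\lceil k/2\rceil$. An optimal order is thus found with $2^nn^{\cO(\log n)}$ gates, and the accumulated error is negligible.

Each of the $\cO(\log n)$ levels adds $\poly(n)$ qubits. The circuit is a nest of loops of fixed lengths, so its $i$-th gate is computable in polynomial time, and it reads the scores from its input $z$. Append the computation of the arc, order, slack and product bits of \cite{ogorman}, and apply Theorem~\ref{thm:main}.
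\end{proof}

\end{document}
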